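\documentclass[hidelinks]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newcommand{\M}{\mathbb M}
\newcommand{\K}{\mathbb K}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PH}{\operatorname{PH}}
\newcommand{\Hk}{\operatorname{H}}
\newcommand{\dB}{d_{\mathcal B}}
\newcommand{\dPr}{d_{\operatorname{Pr}}}

\begin{document}

\title[Persistent homology proxy on symmetric space]{Size of a persistent homology proxy on symmetric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite metric probability space is an $(\epsilon,\delta)$-proxy for a manifold if the Vietoris--Rips barcodes of $n$ samples from the two spaces can be coupled to within bottleneck distance $\epsilon$ with probability $1-\delta$. Let $\M$ be a compact symmetric space of dimension $d\ge3$, with semisimple isometry group of dimension $\kappa$. For every large $n$ and every sufficiently small fixed $\delta$, the least size of a proxy in degree one, or in all degrees at once, is shown to be of order
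\[\epsilon^{-(d-\kappa/n)}\qquad(\epsilon\to0).\]
This order is attained by words in $O_{\M,n}(\ln\frac1\epsilon)$ Haar-random isometries. For the Prokhorov distance, where $\delta=\epsilon$, the exponent is $d-\kappa/n+O(n^{-2})$. Among equidistributed subsets of $\M$, the last statement also holds in each single degree $q\ge2$. In degree zero, for fixed $\delta$, the exponent is $1-1/n$ in every dimension.
\end{abstract}

\maketitle

\section{Introduction}

This paper determines how many points a finite space needs in order to stand in for a symmetric space in computations of persistent homology. Let $\M=\K/\mathbb H$ be a compact connected Riemannian symmetric space of dimension $d$, with distance $\partial$ and invariant probability measure $\sigma$. Here $\K$ is the identity component of the isometry group. We assume throughout that $\K$ is semisimple, and write $\kappa=\dim\K$. For a metric probability space $(X,\nu)$, let $\Phi^{q,n}_X$ be the law of the degree-$q$ Vietoris--Rips barcode of $n$ independent samples from $\nu$.

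Chakraborty \cite{C}, extending joint work with Narayanan on spheres \cite{CN}, applied all words of length $O(d\ln\frac1\epsilon)$ in $O(d\ln\frac1\epsilon)$ Haar-random isometries to a point of $\M$. The outcome $X$ is an equidistributed cover at a scale close to $\epsilon$. The third main theorem of \cite{C} offers $X$ as a proxy for $\M$, with the guarantee
\[\dPr(\Phi^{q,n}_\M,\Phi^{q,n}_X)\le n\sqrt[4]{2d\epsilon}\qquad\text{for all }q,\]
where $\dPr$ is the Prokhorov distance. We ask for the least size of $X$ at a prescribed error. We find that a proxy can be polynomially smaller than any cover at the scale of the error, but that the saving in the exponent is only about $\kappa/n$.\\

We recall the earlier work closest to this question. The laws $\Phi^{q,n}$ were introduced by Blumberg, Gal, Mandell and Pancia \cite{BGMP}, who proved their stability in the Gromov--Prokhorov distance. Stability in distances of Wasserstein type is due to Chazal et al.\ \cite{CFL} and to G\'omez and M\'emoli \cite{GM}. All these bounds need $X$ itself to be close to $\M$. The best size they give for error $\epsilon$ is therefore of order $\epsilon^{-d}$, which a weighted net achieves. We know of no earlier lower bound; the minimax rates of \cite{CGLM} concern the barcode of the whole support, which is a different object. A lower bound requires knowing how much of a point cloud its barcode retains. Beers, Harrington, Leygonie, Lim and Theran \cite{BHLLT} related that question, for Euclidean clouds and all degrees taken together, to the rigidity of a graph of critical edges. We adopt their point of view.\\

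Our argument compares two counts. A space of $N$ points has $N^n$ tuples, while $\M^n/\K$ has about $\epsilon^{-(nd-\kappa)}$ cells of diameter $\epsilon$. For the lower bound, we construct an open set of clouds whose degree-one barcode retains all $nd-\kappa$ degrees of freedom (Theorem \ref{rigid}). For the upper bound, we show that the tuples of a random set equidistribute modulo $\K$ as soon as the counts allow. This is a continuous relative of the universal sets of Alon, Bukh and Sudakov \cite{ABS}, which contain a translate of every $n$-subset of a finite group. Its proof uses the heat-flow approach to matching of \cite{AST,Le}.

\subsection{Main results}

Homology has coefficients in a fixed field, and $\dB$ denotes the bottleneck distance.

\begin{definition}
Fix the sample size $n$. A finite metric probability space $(X,\nu)$ is an \emph{$(\epsilon,\delta)$-proxy in degree $q$} if $\Phi^{q,n}_\M$ and $\Phi^{q,n}_X$ have a coupling under which $\dB>\epsilon$ has probability at most $\delta$.
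\end{definition}

The space $X$ need not embed in $\M$, and its weights are arbitrary. By Strassen's theorem, $\dPr(\Phi^{q,n}_\M,\Phi^{q,n}_X)$ is the infimum of those $\epsilon$ for which $X$ is an $(\epsilon,\epsilon)$-proxy.

\begin{theorem}\label{lower}
Let $d\ge3$ and $q\ge1$. There is an integer $h=h(\M,q)\ge0$, equal to $0$ for $q=1$, such that for every $n\ge n_0(\M,q)$ the following holds with some $c=c(\M,q,n)>0$. Let $\epsilon,\delta\le c$, and let $(X,\nu)$ be an $(\epsilon,\delta)$-proxy in degree $q$. Then
\begin{enumerate}
\item \emph{(arbitrary proxy):} $|X|\ge c\,\epsilon^{-d+(\kappa+hd)/n}$;
\item \emph{(equidistributed proxy):} if $X\subset\M$ carries the metric $\partial$ and the Wasserstein distance $W_1(\nu,\sigma)$ is at most $c$, then $|X|\ge c\,\epsilon^{-d+\kappa/(n-h)}$.
\end{enumerate}
\end{theorem}

The construction behind this theorem occupies Section \ref{sec:rigid}, and the proof is completed in Section \ref{ssec:lower}.

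\begin{theorem}\label{upper}
Let $d\ge3$. There is $\beta=\beta(\M)$ such that for every $n\ge n_0(\M)$ the following holds with some $C=C(\M,n)$. Let $0<\epsilon\le\delta\le\frac12$ and
\[N\ge C\,\epsilon^{-d+\kappa/n}\,\delta^{-\beta/n^2}.\]
Let $Y_1,\dots,Y_N$ be uniform random points of $\M$, any $n^2$ of which are independent. Then, with probability at least $0.99$, their empirical measure is an $(\epsilon,\delta)$-proxy in all degrees.

Such points can be obtained by applying $N$ fixed words of length $O(n^2\ln N)$ in $O(n^4\ln N)$ independent Haar-random isometries to any point of $\M$.
\end{theorem}

This is proved in Section \ref{ssec:upper}. The two theorems combine as follows.

\begin{corollary}\label{cor}
Let $d\ge3$, let $n$ be large, and let $\epsilon\to0$.
\begin{enumerate}
\item For each fixed $0<\delta\le c(\M,1,n)$, the least size of an $(\epsilon,\delta)$-proxy in degree one, or in all degrees, is $\Theta(\epsilon^{-d+\kappa/n})$.
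\item The least size of a space with Prokhorov error at most $\epsilon$ in degree one, or in all degrees, is $\Omega(\epsilon^{-d+\kappa/n})$ and $O(\epsilon^{-d+\kappa/n-\beta/n^2})$.
\item Fix $q\ge2$ and $n\ge n_0(\M,q)$. Among measures on $\M$ with $W_1(\nu,\sigma)\le c(\M,q,n)$, the least support size giving Prokhorov error at most $\epsilon$ in degree $q$ is $\epsilon^{-d+\kappa/n+O_{\M,q}(n^{-2})}$.
\end{enumerate}
\end{corollary}

In degree zero the exponent does not see the dimension.

\begin{theorem}\label{zero}
For every $\M$, every $n\ge2$ and every fixed $\delta\in(0,1)$, the least size of an $(\epsilon,\delta)$-proxy in degree zero is $\Theta(\epsilon^{-1+1/n})$ as $\epsilon\to0$.
\end{theorem}

This is proved in Section \ref{ssec:zero}.

\section{Preliminaries}

Unless stated otherwise, constants $c,C>0$ may depend on $\M$, $q$ and $n$, and may change from line to line.

\subsection{Barcodes and critical pairs}

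For an $n$-tuple $x$ in a metric space, the Vietoris--Rips complex at scale $t$ consists of the subsets of $[n]$ whose points have diameter at most $t$. Let $\PH_q(x)$ be the degree-$q$ barcode of this filtration. Every finite endpoint of a bar is a distance between two entries of $x$. By the stability theorem \cite{CEH}, if corresponding distances in $x$ and $y$ differ by at most $\epsilon$, then $\dB(\PH_q(x),\PH_q(y))\le\epsilon$ for all $q$.

Call $x\in\M^n$ \emph{regular} if its $\binom n2$ distances are positive and distinct, and no entry lies in the cut locus of another. Regular tuples form an open set of full measure, on which the distances are smooth. A pair $ij$ is \emph{$q$-critical} for a regular $x$ if $\partial(x_i,x_j)$ is an endpoint of a bar of $\PH_q(x)$. Equivalently, the step of the filtration that inserts $ij$ does not induce an isomorphism on $H_q$. The graph of $q$-critical pairs depends only on the order of the distances, so it is locally constant.

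\subsection{Killing fields and frameworks}

Identify the Lie algebra $\mathfrak k$ of $\K$ with the Killing fields on $\M$. Every Killing field on a small ball in $\M$ is the restriction of an element of $\mathfrak k$. Indeed, it extends to the universal cover, which is analytic and simply connected \cite{No}. The Killing algebra of that cover is again $\mathfrak k$, by semisimplicity \cite[Ch.~V, Theorem 4.1]{He}.

Fix a small convex open ball $\B\subset\M$ such that $\log_xy$ is defined and analytic on $\B\times\B$. A \emph{placement} of a graph assigns a point $x_i\in\B$ to each vertex. A \emph{flex} is a family of vectors $v_i\in T_{x_i}\M$ such that
\begin{equation}\label{flex}
\langle v_i,\log_{x_i}x_j\rangle+\langle v_j,\log_{x_j}x_i\rangle=0
\end{equation}
for every edge $ij$. The flexes form the kernel of the differential of the squared edge lengths, and every Killing field gives a flex. For background see \cite{AR} and, in the Riemannian setting, \cite{AH}.

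A tuple of at least $d+1$ points of $\B$ is in \emph{general position} if, for each $i$, any $d$ of the vectors $\log_{x_i}x_j$ with $j\ne i$ are independent. By analyticity, this is an open dense condition. We use two simple facts.

\begin{itemize}
\item[(F1)] A Killing field $\xi$ vanishing at $d$ entries of a tuple in general position is zero. Indeed, at one of these points the skew-symmetric map $\nabla\xi$ annihilates the $d-1$ independent directions to the others. So $\xi$ and $\nabla\xi$ both vanish there.
\item[(F2)] Let $\xi\in\mathfrak k$. If $(x,v)$ and $(z,\xi(z))$ satisfy \eqref{flex} for all $z$ in a nonempty open set, then $v=\xi(x)$. Indeed, $v-\xi(x)$ is orthogonal to an open set of vectors $\log_xz$.
\end{itemize}

A graph with at least $d+1$ vertices is \emph{rigid} if, for some placement, its flexes form a space of dimension at most $\kappa$. This placement may have repeated points. By analyticity and (F1), all flexes of a rigid graph come from Killing fields, on an open dense set of placements. The next lemma adapts two standard Euclidean operations; compare \cite{Ta} for the second.

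\begin{lemma}\label{glue}
Adding a vertex of degree at least $d$ to a rigid graph gives a rigid graph. So does joining two disjoint rigid graphs by $\kappa$ pairwise disjoint edges.
\end{lemma}

\begin{proof}
In general position, the velocity of a new vertex is determined by those of $d$ neighbours. This proves the first claim. For the second, note that no nonzero $\xi\in\mathfrak k$ vanishes on $\B$. So we can place the new edges $y_iz_i$ one at a time in such a way that the $\kappa$ functionals $\xi\mapsto\langle\xi(y_i),\log_{y_i}z_i\rangle$ are independent. This is an open condition. We may therefore also assume that every flex is given by Killing fields $\xi,\xi'$ on the two pieces. By \eqref{flex}, all the functionals vanish at $\xi-\xi'$, so $\xi=\xi'$.
\end{proof}

\subsection{Some estimates on the heat flow}

Let $\Hk_t(x,y)$ be the kernel of $e^{t\Delta}$ on $\M$ with respect to $\sigma$, and let $P_t$ be the heat semigroup of $\M^n$. Both spaces have nonnegative Ricci curvature. The Li--Yau bound \cite{LY} gives
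\begin{equation}\label{gauss}
\Hk_{r^2}(x,y)\le Cr^{-d}\exp\left(-\partial(x,y)^2/5r^2\right)\qquad(0<r\le1).
\end{equation}
Let $2\le p<\infty$, and take norms with respect to $\sigma^{\otimes n}$. The reverse Poincar\'e inequality $2t|\nabla P_tf|^2\le P_t(f^2)$ of \cite[Section 4.7]{BGL} gives the first bound below. The spectral gap and interpolation give the second, for $f$ of mean zero, with constants also depending on $p$:
\begin{equation}\label{grad}
\|\nabla P_tf\|_p\le t^{-1/2}\|P_{t/2}f\|_p,\qquad \|P_tf\|_p\le Ce^{-ct}\|f\|_p.
\end{equation}
Finally, for a smooth probability density $R$ on $\M^n$, Ledoux \cite{Le} proved that
\begin{equation}\label{ledoux}
W_p(R\sigma^{\otimes n},\sigma^{\otimes n})\le p\,\|\nabla\Delta^{-1}(R-1)\|_p .
\end{equation}

\section{Rigidity of barcodes}\label{sec:rigid}

In this section we exhibit a family of rigid graphs, and then realise them, up to a few defects, by critical pairs in one degree.

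\subsection{Helical graphs}

Let $\Gamma$ be a graph on $[s]$. The \emph{type} of an integer is its residue modulo $s$, taken in $[s]$. The \emph{helix} over $\Gamma$ is the graph on $\mathbb Z$ in which $j,j'$ are adjacent if $|j-j'|<s$ and their types are adjacent in $\Gamma$. Any $s$ consecutive integers induce a copy of $\Gamma$. The edges lying over an edge $ab$ of $\Gamma$ form a path, which visits the integers of types $a$ and $b$ in increasing order.

\begin{proposition}\label{helix}
Suppose that $\Gamma$ is connected, has minimum degree at least $d$, and has a vertex of degree at least $d+1$. Then there is $n_1$ such that every interval of at least $n_1$ integers induces a rigid subgraph of the helix.
\end{proposition}

\begin{proof}
A \emph{state} $(x,v)$ is a placement of $\Gamma$ in general position together with a flex. A \emph{move} changes the position of one vertex, keeping the placement in general position. A state \emph{survives} the move if the velocity of that vertex alone can be changed so as to give a state again. The new velocity is then unique, because all degrees are at least $d$. Call a state \emph{durable} if it survives every finite sequence of moves. Moves take durable states to durable states. We first show that durable states come from Killing fields.

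Fix a vertex $a$ of degree at least $d+1$, a neighbour $b$ of $a$, and a set $A$ of $d$ other neighbours of $a$. Starting from a durable state $(x,v)$, move $b$ to $y$ and then $a$ to $z$. These are legitimate moves for an open dense set of $(y,z)\in\B^2$. The new velocity of $b$ is a smooth function $V(y)$ on an open dense set $U\ni x_b$, and $V(x_b)=v_b$. The new velocity of $a$ is determined by the edges to $A$. It is therefore a smooth function $W(z)$ of $z$ alone, on an open dense set $U'$. The edge $ab$ and continuity give
\begin{equation}\label{VW}
\langle V(y),\log_yz\rangle+\langle W(z),\log_zy\rangle=0\qquad(y\in U,\ z\in U').
\end{equation}
Let $\gamma$ be a geodesic starting at $y\in U\cap U'$. Taking $z=\gamma(t)$ shows that $\langle W(\gamma(t)),\dot\gamma(t)\rangle$ is constant for small $t$. So $W$ satisfies Killing's equation on $U\cap U'$, and agrees on a small ball with some $\xi\in\mathfrak k$. Apply (F2) to the edges from $a$ to $A$, and to \eqref{VW} with $y=x_b$. This gives $v_u=\xi(x_u)$ for all $u\in A\cup\{b\}$.

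By (F1), this attaches a unique field $\xi$ to each durable state. A move leaves at least $d$ vertices of $A\cup\{b\}$ untouched, so it does not change $\xi$. Let $S$ be the set of vertices $u$ such that $v_u=\xi(x_u)$ in every durable state. If $u\in S$, then moving $u$ over an open set and applying (F2) shows that its neighbours are in $S$. Since $\Gamma$ is connected, $S=[s]$, as claimed.

Now fix a placement $x$ in general position. For a sequence $\mathsf m$ of moves from $x$, the flexes that survive it form a subspace $E_{\mathsf m}$. Undoing a move restores the old velocity, by uniqueness. Thus the sequence that performs $\mathsf m$, undoes it, and then performs $\mathsf m'$ has subspace $E_{\mathsf m}\cap E_{\mathsf m'}$. Choose $\mathsf m$ with $\dim E_{\mathsf m}$ minimal. All flexes in $E_{\mathsf m}$ are then durable, so $\dim E_{\mathsf m}\le\kappa$.

Let $I$ be an interval of at least $n_1=s(|\mathsf m|+1)$ integers. Place its first $s$ elements according to $x$. Slide a window of length $s$ along $I$. Each step replaces a vertex by a new vertex of the same type, and every type occurs once in $s$ steps. So we can place the new vertices in such a way that the windows perform the moves of $\mathsf m$ in order, and repeat the previous position at all other steps. A flex of this placement is determined by its restriction to the first window, and that restriction lies in $E_{\mathsf m}$.
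\end{proof}

\subsection{Ladders}

The next lemma produces many critical pairs between two small clusters. Configurations of this kind were used by Goff \cite{Go} to obtain large Betti numbers. Detecting a cross-polytope by one of its facets is an idea used by Kahle \cite{Ka}.

\begin{lemma}\label{ladder}
Let $q\ge1$. Let $A$, $A'$ and $\Omega=\{w_1^\pm,\dots,w_{q-1}^\pm\}$ be disjoint sets of entries of a regular tuple, and let all distances from $A$ to $A'$ lie in $(t_0,t_1)$. Suppose that
\begin{enumerate}
\item $\partial(w_i^+,w_i^-)>t_1$ for each $i$, and all remaining distances within $A\cup A'\cup\Omega$ are less than $t_0$;
\item every other entry is at distance more than $t_1$ from $A$ or from $A'$.
\end{enumerate}
Build a bipartite graph on $A\cup A'$ by inserting its edges in order of length. An edge is $q$-critical if it joins two isolated vertices and is not the first edge. It is also $q$-critical if it joins two different components that both contain an edge.
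\end{lemma}

\begin{proof}
Fix a scale in $(t_0,t_1)$ and a component $Q$ of the bipartite graph at that scale. Let $\phi_Q$ be the $q$-cochain equal to $1$ on the oriented simplices $[a,a',w_1^+,\dots,w_{q-1}^+]$, where $a\in A$, $a'\in A'$ and $aa'$ is an edge of $Q$, and equal to $0$ on all other simplices. By (1) and (2), a $(q+1)$-simplex containing such a simplex has its additional vertex in $A\cup A'$. It then has exactly two faces of this form. Their bipartite edges share a vertex, so both lie in $Q$, and the two contributions to the coboundary cancel. Hence $\phi_Q$ is a cocycle.

Let $aa'$ be an edge of $Q$, and let $bb'$ be an edge of another component, with $b\in A$. Join the square $a,a',b',b$ with the $q-1$ zero-spheres $\{w_i^\pm\}$. This gives a $q$-cycle $z$ with $\phi_Q(z)=\pm1$.

If a new edge $aa'$ forms a component $Q$ by itself and an earlier edge $bb'$ exists, then $\phi_Q$ vanishes on the previous complex. So the class of $z$ is not in the image of the previous homology. If instead a new edge $ab'$ joins the components of earlier edges $aa'$ and $bb'$, then $z$ was nonzero in homology before the insertion. Afterwards the triangles $aa'b'$ and $ab'b$ fill the square, and $z$ is a boundary.
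\end{proof}

\subsection{The construction}

\begin{theorem}\label{rigid}
Let $d\ge3$ and $q\ge1$. There is $h=h(\M,q)$, equal to $0$ for $q=1$, such that the following holds for all large $n$. On some nonempty open set of regular tuples in $\M^n$, the lengths of the $q$-critical pairs within $[n-h]$ have a differential of rank $(n-h)d-\kappa$.
\end{theorem}

For $q=1$, the constant rank theorem then shows that these tuples are locally determined, up to the action of $\K$, by their degree-one barcode.

\begin{proof}
We first build a configuration in $\R^{d-1}\times\R$, and call the last coordinate the height.

\emph{The base.} For a large integer $m_0$, let
\[P=\left\{\left(\tfrac{m_0}{2\pi}+u\right)e^{2\pi\sqrt{-1}\,j/m_0}:u\in\{0,1,2\},\ j\in[m_0]\right\}\times\{0,1\}^{d-3}\subset\R^{d-1}.\]
Enumerate $P$ as $\boldsymbol p_1,\dots,\boldsymbol p_s$. Let $\Gamma$ be the natural graph on $P$: the Cartesian product of an $m_0$-cycle, a path on three vertices and a $(d-3)$-cube. It is connected, and its degrees are $d$ and $d+1$. So Proposition \ref{helix} applies and gives an integer $n_1$. We take $m_0>\kappa$, so that $\Gamma$ has $\kappa+1$ disjoint edges. As $m_0\to\infty$, the set $P$ near any of its points converges, up to rigid motions, to a subset of $\mathbb Z^{d-1}$, and the edges of $\Gamma$ converge to unit edges.

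\emph{Auxiliary points.} Let $e$ be an edge of $\Gamma$, of length $|e|$. If $q\ge2$, take the regular $2q$-gon in the vertical plane through $e$ that has $e$ as a diameter. Dilate its other $2q-2$ vertices about its centre by a factor $1+\eta$, and call the resulting set $\Omega_e$. Choose $\eta=\eta(q)>0$ so small that these points project into $e$, and that non-antipodal vertices of the polygon remain at distance less than $|e|$. For $q=1$ put $\Omega_e=\emptyset$. Let $h$ be the total number of auxiliary points.

In the lattice limit, a point of $P$ not on $e$ is at distance at least $\sqrt2$ from an end of $e$. Next, let $q\ge2$ and $e'\ne e$. In the limit, some end of $e$ is at distance at least $1$ from the segment $e'$. Its squared distance from each point of $\Omega_{e'}$ is then at least $1+\frac14\sin^2(\pi/q)$. Fix $m_0$ so large that all these distances exceed $|e|$.

Suppose now that each point of $P$ is replaced by a sufficiently small cluster. Then the hypotheses of Lemma \ref{ladder} hold for every $e$, with $A,A'$ the clusters at its ends, $\Omega=\Omega_e$, and $(t_0,t_1)$ a short interval about $|e|$.

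\emph{The clusters.} Write $n-h=ms+\rho$ with $0\le\rho<s$, and assume $m\ge2s(n_1+2)$. For $0\le i<m$ and $a\in[s]$, place the vertex $is+a$, of level $i$ and type $a$, at $(\boldsymbol p_a,\tau y)$. Here $\tau>0$ is small and
\[y=i+\frac a{100s}.\]
Put $i_a=a(n_1+2)$, and make two modifications.
\begin{itemize}
\item For each $a\in[s]$, increase the value $y$ of the vertex $i_as+a$ by $1/(200s)$.
\item For $s<a\le s+\rho$, add an extra point over $\boldsymbol p_1$ with $y=i_a+0.4$.
\end{itemize}
There are now $n$ points in all. On level $i$, the values $y$ lie in $(i,i+0.02)$ and increase strictly with the type.

\emph{The critical pairs.} Fix an edge $ab$ of $\Gamma$ with $a<b$. The pairs between its two clusters are ordered by their differences in $y$. The pairs within a level, which we call rungs, come first and are disjoint. The shortest rung is the one on level $i_a$. By Lemma \ref{ladder}, all other rungs are critical.

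For $0\le i<m-1$, consider the first pair that crosses the value $y=i+\frac12$. It necessarily joins two different components. Suppose that neither cluster has an extra point between levels $i$ and $i+1$. Then this pair is $\{is+b,\ (i+1)s+a\}$, an edge of the helix. Both its ends lie on rungs, so it is critical. Otherwise $a=1$, and the pair joins the extra point to $(i+1)s+b$. The extra point has already been joined to $is+b$, so this pair is critical too.

This reasoning uses only finitely many strict inequalities between distances, and is valid however ties are broken. Scale the configuration down and map it into $\B$ by the exponential map at the centre. Ratios of distances converge to their Euclidean values. So the pairs just listed are $q$-critical on a nonempty open set of regular tuples in $\B^n$.

\emph{Rigidity.} Let $G$ be the graph of the listed pairs, on the $n-h$ points that are not auxiliary. Cut $[ms]$ after the vertex $i_as+a$ for each $a\le s$, and after $(i_a+1)s$ for each $s<a\le s+\rho$. The resulting intervals have at least $n_1$ elements. Every edge of the helix on $[ms]$ that is missing from $G$ crosses a cut. So each interval induces a rigid subgraph of $G$.

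Exactly one edge of the helix over each edge of $\Gamma$ crosses a given cut. Those missing from $G$ lie over edges of $\Gamma$ with a common vertex. Since $\Gamma$ has $\kappa+1$ disjoint edges, consecutive intervals are joined by $\kappa$ disjoint edges of $G$. Finally, each extra point has at least $d$ neighbours in $[ms]$. By Lemma \ref{glue}, $G$ is rigid. The rank is therefore $(n-h)d-\kappa$ on an open dense subset of our open set. It cannot be larger there, because Killing fields preserve all lengths.
\end{proof}

\section{Size of a proxy}

\subsection{Lower bound}\label{ssec:lower}

Say that a regular tuple has \emph{$D$ independent critical pairs} if the lengths of some $D$ of its $q$-critical pairs have independent differentials.

\begin{lemma}\label{count}
Let $q\ge0$.
\begin{enumerate}
\item Suppose that the tuples with $D$ independent critical pairs have measure greater than $\delta$. Then, for some $c>0$ depending also on $\delta$, every $(\epsilon,\delta)$-proxy in degree $q$ with $\epsilon\le c$ satisfies $|X|^n\ge c\epsilon^{-D}$.
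\item Suppose that some tuple has $D$ independent critical pairs within $[n']$. Then, for some $c>0$, every $(\epsilon,\delta)$-proxy $X\subset\M$ in degree $q$ with $\epsilon,\delta,W_1(\nu,\sigma)\le c$ satisfies $|X|^{n'}\ge c\epsilon^{-D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A tuple with $D$ independent critical pairs has an open neighbourhood $U$ with the following properties. The order of the distances is constant on $U$, and all bars are longer than some $\gamma>0$. Moreover, the $D$ lengths $L:U\to\R^D$ are the first coordinates of a chart onto a box, with Jacobian bounded above and below.

For $E\in([n]^2)^D$ and an $n$-tuple $y$ in any metric space, let $L_E(y)\in\R^D$ list the distances indexed by $E$. If $\epsilon<\gamma/2$, a bottleneck matching of cost $\epsilon$ cannot leave a bar of length greater than $\gamma$ unmatched. So, for $x\in U$,
\begin{equation}\label{near}
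\dB(\PH_q(x),\PH_q(y))\le\epsilon\ \Longrightarrow\ \|L(x)-L_E(y)\|_\infty\le\epsilon\text{ for some }E.
\end{equation}

(1) Finitely many such sets $U$ have a union of measure $\delta'>\delta$. By \eqref{near}, each $y\in X^n$ has barcode within $\epsilon$ of that of $x$ only for $x$ in a part of this union of measure at most $C\epsilon^D$. Hence $\delta'-\delta\le C|X|^n\epsilon^D$.

(2) Let $\Lambda=\sum_E(L_E)_*\sigma^{\otimes n}$, a finite measure on $\R^D$. By Lebesgue's differentiation theorem, there are $t\in L(U)$ and $f<\infty$ such that $|\Lambda-f\,\mathrm{Leb}|(Q_\rho)=o(\rho^D)$ as $\rho\to0$. Here $Q_\rho$ is the open cube of half-side $\rho$ about $t$. The open set $U'=U\cap L^{-1}(Q_{\rho/2})$ has measure $\eta\ge c\rho^D$. Fix $\rho$ so small that $|\Lambda-f\,\mathrm{Leb}|(Q_\rho)\le\eta/8$.

If $W_1(\nu,\sigma)$ is small enough, then $\nu^{\otimes n}(U')\ge\eta/2$ by the portmanteau theorem. The map $L$ takes at most $|X|^{n'}$ values on $U'\cap X^n$. Let $\delta\le\eta/8$ and $\epsilon<\min(\rho,\gamma)/2$. By the coupling and \eqref{near}, the cubes of half-side $\epsilon$ about these values have a union of $\Lambda$-measure at least $3\eta/8$. They lie in $Q_\rho$, so $\eta/4\le f\,|X|^{n'}(2\epsilon)^D$.
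\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Apply Lemma \ref{count} to the open set of Theorem \ref{rigid}, with $D=(n-h)d-\kappa$ and $n'=n-h$.
\end{proof}

\subsection{Random proxy}\label{ssec:upper}

We start with the construction from few isometries. It is an application of superimposed codes \cite{KS}.

\begin{lemma}\label{words}
Let $2\le t\le N$, $\ell=\lceil t\log_2N\rceil+1$ and $\boldsymbol o\in\M$. There are $N$ words of length $\ell$ in $2t\ell$ independent Haar-random isometries whose images of $\boldsymbol o$ are uniform and $t$-wise independent.
\end{lemma}

\begin{proof}
Choose $\omega_1,\dots,\omega_N\in[2t]^\ell$ so that, among any $t$ of them, each has a coordinate in which it differs from all the others. A uniformly random choice fails with probability at most $N^t2^{-\ell}<1$. Put $Y_a=g_{1,\omega_a(1)}\cdots g_{\ell,\omega_a(\ell)}\boldsymbol o$, where the $g_{i,j}$ are the random isometries. Among any $t$ words, each has a letter that occurs once in it and not in the others. Conditionally on all other letters, the $t$ points are independent and uniform.
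\end{proof}

The gain of $\kappa/n$ comes from the fact that few isometries nearly fix a long tuple. For $0<r\le1$, $J\subseteq[n]$ and $x\in\M^n$, put
\[S_J(x)=\int_\K\prod_{i\in J}\exp\left(-\partial(gx_i,x_i)^2/20r^2\right)dg.\]

\begin{lemma}\label{stab}
For $J\ne\emptyset$ one has $S_J\le Cr^d$. There is an integer $j_0=j_0(\M)\ge\kappa$ such that $\|S_J\|_p\le Cr^\kappa$ whenever $p$ is a positive integer and $|J|\ge j_0p$.
\end{lemma}

\begin{proof}
The first bound holds because $gx_i$ is uniform on $\M$.

Let $F$ be a finite sum of real eigenspaces of $\Delta$ on which $\K$ acts faithfully. Its elements are analytic, so none but zero vanishes to infinite order at a point. By compactness, every unit vector $\psi\in F$ has, locally, a directional derivative of bounded order that is bounded away from zero, uniformly in $\psi$. A function of one variable with $|\psi^{(k)}|\ge1$ on an interval satisfies $|\psi|\le u$ on a set of length $O_k(u^{1/k})$; see \cite{CCW}. With Fubini's theorem, this gives $\sigma\{|\psi|\le u\}\le Cu^\alpha$ for all unit $\psi\in F$, where $\alpha=\alpha(\M)>0$.

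Let $|g|$ be the distance from $g$ to the identity of $\K$. By faithfulness, some unit $\phi\in F$ has $\|\phi\circ g-\phi\|_2\ge c|g|$. Since $\phi$ is $C$-Lipschitz, we obtain
\[\sigma\{x:\partial(gx,x)\le u\}\le C(u/|g|)^\alpha .\]
Choose $j_0\ge\kappa$ with $\alpha j_0>\kappa$. For $|J|=j_0$,
\[\int S_J\,d\sigma^{\otimes n}\le C\int_\K\min(1,r/|g|)^{\alpha j_0}\,dg\le Cr^\kappa .\]
If $|J|\ge j_0p$, take disjoint subsets $J_1,\dots,J_p\subseteq J$ of size $j_0$. Then $S_J^p\le S_{J_1}\cdots S_{J_p}$, and these factors are independent under $\sigma^{\otimes n}$.
\end{proof}

From now on let $n\ge4\kappa j_0$, and let $p$ be the largest even integer not exceeding $n/(\kappa j_0)$. Then $p\ge4$ and $p\ge n/(2\kappa j_0)$. Put
\[T_j(r)=(Nr^d)^{-j}r^{\kappa_j},\qquad \kappa_j=\begin{cases}d&\text{if }j<j_0p,\\ \kappa&\text{if }j\ge j_0p.\end{cases}\]
Let $Y_1,\dots,Y_N$ be uniform and $n^2$-wise independent, with $N\ge n^2$. Let $\mathcal A$ be the set of injections $a:[n]\to[N]$, and define
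\[Z_a(x)=\int_\K\prod_{i=1}^n\Hk_{r^2}(gx_i,Y_{a(i)})\,dg,\qquad R_r=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}Z_a .\]
Thus $R_r$ is the density of a tuple produced in three steps: sample $n$ of the $Y_a$ without replacement, apply one Haar-random isometry to all of them, and run the heat flow for time $r^2$. In particular, $P_tR_r=R_{\sqrt{r^2+t}}$. For a random function $f$ on $\M^n$, write $\|f\|_*=(\E\|f\|_p^p)^{1/p}$.

\begin{lemma}\label{moment}
Let $0<r\le1$. If $T_j(r)\le1$ for all $j\in[n]$, then $\|R_r-1\|_*\le C\sum_{j=1}^nT_j(r)^{1/2}$.
\end{lemma}

\begin{proof}
Fix $x$. We have $\E Z_a(x)=1$. Let $J\ne\emptyset$, and condition on $Y_{a(i)}=y_i$ for $i\in J$. The conditional expectation of $Z_a(x)$ is
\begin{equation}\label{cond}
\int_\K\prod_{i\in J}\Hk_{r^2}(gx_i,y_i)\,dg\le Cr^{-d|J|}S_J(x).
\end{equation}
To see the inequality, let $g_0$ minimise $\sum_J\partial(gx_i,y_i)^2$. The triangle inequality gives $\sum_J\partial(gx_i,g_0x_i)^2\le4\sum_J\partial(gx_i,y_i)^2$, and \eqref{gauss} applies. The right side of \eqref{cond} is at least $1$, since the left side has mean $1$ in $y$.

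Expand $\E(R_r(x)-1)^p$ as the average of $\E\prod_l(Z_{a^l}(x)-1)$ over $a^1,\dots,a^p\in\mathcal A$. Each term involves at most $np\le n^2$ of the random points, and these are independent. Join $l$ and $l'$ if the ranges of $a^l$ and $a^{l'}$ meet. The term vanishes if this graph has an isolated vertex. Otherwise the graph has at most $p/2$ components. At the cost of a factor $p!$, we may assume that every index other than the first of its component is joined to an earlier index. Let $J_l$ be the set of $i$ for which $a^l(i)$ lies in an earlier range. Then at least $p/2$ of the sets $J_l$ are nonempty.

Bound $|Z_{a^l}-1|$ by $Z_{a^l}+1$, and integrate out the new points for $l=p,p-1,\dots,1$ in turn. Step $l$ contributes $2$ if $J_l$ is empty, and at most $Cr^{-d|J_l|}S_{J_l}(x)$ otherwise. The proportion of sequences with given $J_1,\dots,J_p$ is at most $C\prod_lN^{-|J_l|}$. Hence
\[\E(R_r(x)-1)^p\le C\left(\theta(x)^{p/2}+\theta(x)^p\right),\qquad\theta=\sum_{J\ne\emptyset}(Nr^d)^{-|J|}S_J .\]
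By Lemma \ref{stab}, $\|\theta\|_p\le C\sum_jT_j(r)\le C$. Integrating over $x$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The last assertion is Lemma \ref{words} with $t=n^2$. For the first, put
\[r=\frac{\epsilon}{C_1\sqrt{\ln(2/\delta)}},\qquad\zeta=\delta^{2/p}.\]
By \eqref{gauss}, we can choose $C_1\ge1$ so that, with probability at least $1-\delta/3$, heat flow for time $r^2$ moves none of $n$ points by more than $\epsilon/4$. Note that $r\le\delta$ and $r^{1/2}\le\zeta\le1$. Take $\beta=5\kappa j_0$. Since $2/(pn)\le4\kappa j_0/n^2$, the hypothesis on $N$ gives
\[N\ge A\,r^{-d+\kappa/n}\zeta^{-1/n},\]
where $A\ge1$ can be made as large as we wish by the choice of $C$.

It follows that $T_j(r)\le A^{-1}(\zeta r^{-\kappa})^{j/n}r^{\kappa_j}$. For $j\ge j_0p$, this is at most $\zeta/A$, because $\zeta r^{-\kappa}\ge1$. For $j<j_0p$ we have $\kappa j/n\le1$, so it is at most $r^{d-1}/A\le\zeta/A$. Since $d\ge3$ and $\kappa/n\le\frac14$, we also have
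\[T_1=N^{-1}\le r^2\zeta/A,\qquad dj-\kappa_j\ge3\quad(j\ge2).\]
Lemma \ref{moment} therefore yields
\[\|R_v-1\|_*\le C(\zeta/A)^{1/2}\left(r+(r/v)^{3/2}\right)\qquad(r\le v\le1).\]
For $v\ge1$, \eqref{grad} gives $\|R_v-1\|_*\le Ce^{-cv^2}\|R_1-1\|_*$.

Now write $-\Delta^{-1}=\int_0^\infty P_t\,dt$ on functions of mean zero. Use \eqref{grad}, the substitution $t=2v^2$, and the contractivity of $P_t$, to obtain
\[\|\nabla\Delta^{-1}(R_r-1)\|_*\le C\int_0^\infty\|R_{\max(r,v)}-1\|_*\,dv\le Cr(\zeta/A)^{1/2}.\]
By \eqref{ledoux}, $\E\,W_p^p(R_r\sigma^{\otimes n},\sigma^{\otimes n})\le CA^{-p/2}\epsilon^p\delta$. For large $A$, Markov's inequality shows that
\[W_p^p(R_r\sigma^{\otimes n},\sigma^{\otimes n})\le(\epsilon/4)^p\,\delta/3\]
with probability at least $0.99$. Fix such an outcome.

Sampling $n$ indices with and without replacement can be coupled to agree, except with probability $n^2/N\le\delta/3$. The random isometry changes no distance. The heat flow and the optimal coupling for $W_p$ each move all points by at most $\epsilon/4$, except with probability $\delta/3$. Composing these couplings, we couple $n$ samples of the empirical measure with $n$ samples of $\sigma$. With probability at least $1-\delta$, all corresponding distances differ by at most $\epsilon$. The stability theorem completes the proof.
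\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Combine Theorems \ref{lower} and \ref{upper}, noting that Prokhorov error at most $\epsilon$ makes $X$ a $(2\epsilon,2\epsilon)$-proxy. For (3), we have $\kappa/(n-h)=\kappa/n+O(n^{-2})$. Also, the empirical measure of pairwise independent uniform points tends to $\sigma$ in $W_1$, in probability.
\end{proof}

\subsection{Degree zero}\label{ssec:zero}

\begin{proof}[Proof of Theorem \ref{zero}]
The finite bars of $\PH_0(x)$ start at $0$ and end at the edge lengths of a minimum spanning tree. At a regular tuple these $n-1$ lengths have independent differentials, as one sees by removing leaves. Lemma \ref{count}(1) with $D=n-1$ gives the lower bound for every $\delta<1$.

For the upper bound, let $F(x)\in\R^{n-1}$ list these lengths in increasing order. Partition $[0,\operatorname{diam}\M]^{n-1}$ into $O(\epsilon^{1-n})$ cubes $Q$ of side at most $\epsilon$. Tuples whose vectors lie in the same cube have barcodes within distance $\epsilon$.

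Fix the entries $x_i$ for $i$ in a set $J$ of size $j\ge1$, and let the others be independent and uniform. Then $\mathbb P(F(x)\in Q)\le C\epsilon^{n-j}$. Indeed, there are boundedly many choices of a tree and of an order of its edges. Root the tree in $J$, and reveal the other points in order of depth. Each must lie in a prescribed shell of width $\epsilon$ about its parent, and such a shell has measure $O(\epsilon)$.

Let $Y_1,\dots,Y_N$ be independent and uniform. Let $U_Q$ be the proportion of $a\in\mathcal A$ with $F(Y_{a(1)},\dots,Y_{a(n)})\in Q$, and let $\mu_Q=\E U_Q=\sigma^{\otimes n}(F\in Q)$. Grouping pairs of injections by the size $j$ of their overlap gives $\operatorname{Var}U_Q\le C\mu_Q\sum_{j=1}^nN^{-j}\epsilon^{n-j}$. By the Cauchy--Schwarz inequality,
\[\E\sum_Q|U_Q-\mu_Q|\le C\Big(\sum_{j=1}^nN^{-j}\epsilon^{1-j}\Big)^{1/2}.\]
For $N=\lceil A\epsilon^{-1+1/n}\rceil$ with $A\ge1$, the right side is at most $CA^{-1/2}$. Sampling with replacement adds at most $n^2/N$ to the total variation distance. For large $A=A(\delta)$, some outcome is therefore an $(\epsilon,\delta)$-proxy.
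\end{proof}

\section{Conclusions}

For $d\ge3$, large $n$ and small fixed $\delta$, a proxy for the persistent homology of $n$-samples of $\M$ needs $\Theta(\epsilon^{-d+\kappa/n})$ points. Degree one alone forces this size, and logarithmically many random isometries attain it. In terms of the size $N$, no construction has Prokhorov error smaller than $cN^{-n/(nd-\kappa)}$ in degree one. This also limits the inequality $\dPr\le nW_1^{1/2}$ on which the guarantee of \cite{C} rests. There are $N$-point measures with $W_1(\nu,\sigma)=O(N^{-1/d})$, so the power $\frac12$ cannot be raised beyond $nd/(nd-\kappa)$, whatever constant replaces $n$.

Several questions remain. The Prokhorov exponent is determined here only up to $O(n^{-2})$. We do not know whether one can take $h=0$ in Theorem \ref{rigid} when $q\ge2$; this would give the exact order in every positive degree. Theorems \ref{lower} and \ref{upper} leave out the two spaces of dimension two, $\mathbb S^2$ and $\R\mathbb P^2$. Finally, the threshold on $\delta$ in Theorem \ref{lower} comes from the measure of a special set of clouds, and we have not estimated it.

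\end{document}
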